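\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\defined}{\triangleq}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\Int}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}

\title{Truncation of Common Shocks in\\ Finite State Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann and Seifried proved that feedback equilibria of a finite state mean field game with at most $n$ common shocks yield approximate equilibria of the game with unboundedly many shocks. We ask when they are also close to an exact equilibrium. We consider games with Lipschitz coefficients, unique optimal actions, transition rates bounded away from zero, and relocations that do not depend on the population. In this class, a modulus of continuity $\rho$ for the master field of the limit game guarantees convergence if and only if $\int_0^1\de r/\sqrt{r\rho(r)}=\infty$. Whenever the integral is finite, we construct a nine-state game in which all truncations and the limit game have a unique equilibrium from every initial condition, and yet convergence fails. For $\rho(r)=r\log^\gamma(1/r)$ with $0\le\gamma\le2$ we determine the worst-case rate of convergence. It is exponential in the borderline case $\gamma=2$.
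\end{abstract}

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, describe strategic interaction in large populations by a forward equation for the population and a backward equation for an individual's value. Under common noise both equations are random, and to compute an equilibrium one usually replaces the noise by a simpler one. It is then important to know whether the result is close to an equilibrium of the original game.

Neumann and Seifried \cite{NS} propose such a simplification for finite state games whose common noise consists of shocks at random times: they discard all shocks after the $n$-th. The resulting game $\Gamma_n$ is described by ordinary differential equations indexed by the shock times. Their Theorem~4.2 turns a feedback equilibrium of $\Gamma_n$ into an $\epsilon_n$-equilibrium of the untruncated game $\Gamma_\infty$, with $\epsilon_n$ exponentially small. This bounds what an agent can gain by deviating. It does not bound the distance to an exact equilibrium.

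In this paper we determine how far that theorem can be strengthened to a statement about distance. One might expect convergence as soon as all the games involved are well posed, since the cap is exceeded with probability of order at most $C^n/n!$. This turns out to be false. What matters is the regularity of the \emph{master field} of $\Gamma_\infty$, that is, of the equilibrium value as a function of the current distribution.

We work under the Lipschitz conditions of \cite{NS}, uniformly in the number of shocks, with unique optimal actions and with transition rates bounded away from zero (Assumptions~\ref{ass:L} and~\ref{ass:P}). There are three results. First, if $\Gamma_\infty$ has a master field whose modulus of continuity $\rho$ satisfies
\begin{equation}\label{eq:O}\tag{O}
\int_0^1\frac{\de r}{\sqrt{r\rho(r)}}=\infty,
\end{equation}
then $\Gamma_\infty$ has a unique equilibrium, and every sequence of equilibria of $\Gamma_n$ converges to it (Theorem~\ref{thm:conv}). This needs neither monotonicity nor a short horizon. Condition \eqref{eq:O} is weaker than Osgood's condition $\int_0^1\de r/\rho(r)=\infty$.

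Second, and this is the main result, \eqref{eq:O} cannot be weakened at all (Theorem~\ref{thm:counter}). For every modulus that violates it there is a game in which each $\Gamma_n$, $n\le\infty$, has a unique equilibrium from every initial condition, the truncations have Lipschitz master fields, and the limit has a master field with that modulus. Nevertheless, on the event that no shock occurs, the difference between the terminal masses of two states is proportional to an arbitrarily prescribed bounded sequence $c_n$. For $n=\infty$ the difference is zero.

Third, we prove matching upper and lower bounds for the error in the initial values (Theorems~\ref{thm:conv} and~\ref{thm:lower}). With $\lambda_{\max}$ the largest shock intensity and $T$ the horizon, the outcome is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Modulus of the master field & Worst-case truncation error\\
\midrule
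$r$ & $\Theta\big((\lambda_{\max}T)^{n+1}/(n+1)!\big)$\\
$r\log^\gamma(1/r)$, $0<\gamma<2$ & $\exp\big(-(\min\{1,2-\gamma\}+o(1))\,n\log n\big)$\\
$r\log^2(1/r)$ & $\exp(-\Theta(n))$\\
$r\log^\gamma(1/r)$, $\gamma>2$ & does not tend to zero\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Literature}

Finite state mean field games in continuous time are studied in \cite{GMS,CF}, and their master equation in \cite{BC,CP}, where the transition rates are also bounded below. Common noise at finitely many fixed dates is treated in \cite{BHS}. Our model, its forward-backward system and the truncation are taken from \cite{NS}.

Apart from \cite{NS}, the closest work is that of Bertucci, Lasry and Lions. In \cite{BLL1} they introduce a master equation with common Poisson jumps and obtain Lipschitz bounds under monotonicity. In \cite[Theorem~1.7]{BLL2} they construct Lipschitz solutions up to a maximal time without monotonicity, and \cite[Proposition~1.12]{BLL2}, stated without jumps, shows that a Lipschitz solution attracts approximate solutions. Our proof for Lipschitz master fields adapts their argument. For merely continuous solutions, uniqueness and stability are known in the monotone regime \cite{Ber}. We are not aware of an earlier sharp criterion, or of a counterexample with unique equilibria, for truncation in the number of shocks.

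For truncation of the time horizon, Fudenberg and Levine \cite{FL} show that in games that are continuous at infinity, limits of equilibria are equilibria. Uniqueness in the limit game then forces convergence, provided the strategies lie in a compact set. Quantitative versions for contractive mean field games appear in \cite{YAB}. In our model compactness fails, because an equilibrium can oscillate rapidly as a function of the shock times. The same lack of compactness underlies the weak equilibria of \cite{CDL}.

We borrow several ideas from the theory of differential equations. Successive approximations converge under Osgood's condition \cite{Win}, but uniqueness alone does not make them converge \cite{Mul}. Second order equations admit a weaker form of Osgood's condition, a fact exploited for the Vlasov--Poisson system in \cite{Miot,CISS}. Condition \eqref{eq:O} is of this type, and Lemma~\ref{lem:osgood} is not new. Finally, our counterexample uses the idea behind the sawtooth example of the calculus of variations \cite{Young}: a function of given modulus can have a very small primitive, but not a vanishing one.

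Section~\ref{sec:model} recalls the model and defines master fields. Section~\ref{sec:conv} proves convergence under \eqref{eq:O}, Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:lower} shows that the rates are optimal. Appendix~\ref{app:system} relates equilibria to the forward-backward system, and Appendix~\ref{app:game} constructs the nine-state games.

\section{Mean Field Model}\label{sec:model}

Informally, each agent controls the jump rates of her own state $X_t$. Her rates and rewards depend on the distribution $M_t$ of the population and on the number $Z_t$ of common shocks so far. At each shock, all agents are relocated by the same map.

\subsection{Mathematical Setup}

Let $\mathbb S$ be a set of $S\ge2$ states, $\PS$ the simplex of probability (row) vectors on $\mathbb S$, $\mathbb A$ a Borel set of actions in a Euclidean space, and $T>0$. For $t\in[0,T]$, $k\in\mathbb N_0$, $m\in\PS$ and $a\in\mathbb A$ we are given an intensity matrix $Q(t,k,m,a)$, reward vectors $\psi(t,k,m,a)$ and $\Psi(k,m)$, a shock intensity $\lambda^{k+1}(t,m)\in(0,\lambda_{\max}]$ and a relocation map $J_t:\mathbb S\to\mathbb S$. All data are bounded and Borel. We identify $J_t$ with the stochastic matrix given by $(J_tv)^i=v^{J_t(i)}$.

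Let $n\in\mathbb N_0\cup\{\infty\}$. Given a c\`adl\`ag $\PS$-valued process $M$ adapted to $Z$, and a strategy $\alpha$ that is predictable for $(X,Z)$, the dynamics under $\mathbb P^\alpha$ are as follows. We have $X_0\sim m_0$ and $Z_0=0$. The counting process $Z$ has intensity $\mathbb I_{\{Z_t<n\}}\lambda^{Z_t+1}(t,M_t)$. At a jump of $Z$ the state moves to $J_t(X_{t-})$, and otherwise it jumps from $i$ to $l$ with intensity $Q^{il}(t,Z_t,M_t,\alpha_t)$. The agent's reward is
\[
\mathbb E^\alpha\Big[\int_0^T\psi^{X_t}(t,Z_t,M_t,\alpha_t)\de t+\Psi^{X_T}(Z_T,M_T)\Big].
\]
As in \cite[Definition~2.1]{NS}, the pair $(\alpha,M)$ is an \emph{equilibrium of $\Gamma_n$} if $\alpha$ maximizes this reward and $M_t=\mathbb P^\alpha(X_t=\cdot\,|\,Z_s,s\le t)$ for all $t$. Uniqueness is understood up to null sets. The game can be started at any time $s\in[0,T]$ in the same way.

The following assumption is in force throughout. It is \cite[Assumption~B.1]{NS}, taken uniformly in $k$, together with uniqueness of the maximizer.

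\begin{assumption}\label{ass:L}
For all $i,t,k,m$ and $v\in\mathbb R^S$, the function $a\mapsto\psi^i(t,k,m,a)+(Q(t,k,m,a)v)^i$ has a unique maximizer $h^i(t,k,m,v)$, and $h$ is Borel. The functions $\hat Q^{il}\defined Q^{il}(t,k,m,h^i)$ and $\hat\psi^i\defined\psi^i(t,k,m,h^i)$ are Lipschitz in $(m,v)$, and $\Psi$ and $\lambda^{k+1}$ are Lipschitz in $m$, all uniformly in $(t,k)$.
\end{assumption}

The next assumption is used only where stated. All our examples satisfy it.

\begin{assumption}\label{ass:P}
There is $q>0$ such that $Q^{il}\ge q$ whenever $i\ne l$.
\end{assumption}

We write $|\cdot|$ for the maximum norm. Constants $C$ may change from line to line, but do not depend on $n$, on the number of past shocks, or on $m_0$.

\subsection{Forward-Backward System and Master Field}

A \emph{history} is a sequence $u=(u_1<\dots<u_k)$ of shock times, of length $|u|=k\le n$. We write $t_u=u_k$, let $t_\emptyset$ be the initial time, and denote by $ut$ the history obtained by appending $t$. ``Almost every history'' refers to Lebesgue measure for each length and always includes $\emptyset$. Put $H\defined\hat\psi+\hat Qv$.

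\begin{definition}
Bounded Borel functions $\mu(t,u)\in\PS$ and $v(t,u)\in\mathbb R^S$, defined for $t\in[t_u,T]$, solve the \emph{equilibrium system} of $\Gamma_n$ if, for almost every history, they are absolutely continuous in $t$ and satisfy, with $k=|u|$,
\begin{align}
\partial_t\mu&=\mu\,\hat Q(t,k,\mu,v),\tag{E1}\label{E1}\\
-\partial_tv&=H(t,k,\mu,v)+\mathbb I_{\{k<n\}}\lambda^{k+1}(t,\mu)\big(J_tv(t,ut)-v\big),\tag{E2}\label{E2}\\
v(T,u)&=\Psi(k,\mu(T,u)),\tag{E3}\label{E3}\\
\mu(t_\emptyset,\emptyset)&=m_0,\qquad \mu(t,ut)=\mu(t,u)J_t.\tag{E4}\label{E4}
\end{align}
Omitted arguments are $(t,u)$.
\end{definition}

\begin{lemma}\label{lem:system}
Up to null sets, the equilibria of $\Gamma_n$ correspond one-to-one to the solutions of its equilibrium system. The correspondence is $M_t=\mu(t,U_t)$ and $\alpha_t=h^{X_{t-}}(t,Z_{t-},M_{t-},v(t,U_{t-}))$, where $U_t$ is the history at time $t$.
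\end{lemma}

The proof is in Appendix~\ref{app:system}. By Fubini's theorem, each solution has a set of \emph{good} histories of full measure with two properties: the equations hold at every good $u$, and if $u$ is good and $|u|<n$, then $ut$ is good for almost every $t$. Gronwall's lemma, applied to the supremum of $|v(t,u)|$ over good $u$, gives $|v|\le C$. Hence $\mu(\cdot,u)$ and $v(\cdot,u)$ are $C$-Lipschitz for good $u$.

\begin{definition}
A \emph{master field} of $\Gamma_n$ is a bounded Borel function $V(t,k,m)\in\mathbb R^S$ with $V(T,k,m)=\Psi(k,m)$ and the following property. For every $(s,k,m)$ there is a curve $\bar\mu:[s,T]\to\PS$ with $\bar\mu(s)=m$ such that $\bar\mu$ and $\bar v(t)\defined V(t,k,\bar\mu(t))$ are absolutely continuous and solve \eqref{E1}--\eqref{E2} with $V(t,k+1,\bar\mu(t)J_t)$ in place of $v(t,ut)$. We call $(\bar\mu,\bar v)$ a \emph{characteristic} of level $k$.
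\end{definition}

This is the master equation written along its characteristics, so no differentiability is needed.

A \emph{modulus} is a continuous, concave, nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Thus $\rho(Cr)\le C\rho(r)$ for $C\ge1$, and $r\le C\rho(r)$ on bounded sets. We say that $V$ \emph{has modulus $\rho$} if
\[
|V(t,k,m)-V(t,k,m')|\le C\rho(|m-m'|)\quad\text{for all }t,k,m,m'.
\]
For $\gamma>0$, let $\rho_\gamma$ be a modulus that equals $r\log^\gamma(1/r)$ near $0$. It satisfies \eqref{eq:O} exactly when $\gamma\le2$.

Given a master field $V$ of $\Gamma_\infty$, we define the \emph{truncation error}
\[
e_n\defined\sup|v(0,\emptyset)-V(0,0,m_0)|.
\]
The supremum runs over all $m_0$ and all solutions of the equilibrium system of $\Gamma_n$ started at time $0$. Suprema over the empty set are zero.

\section{Convergence of the Truncated Equilibria}\label{sec:conv}

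\begin{theorem}[convergence]\label{thm:conv}
Let $\Gamma_\infty$ have a master field $V$ with a modulus $\rho$ that satisfies \eqref{eq:O}. Suppose that $\rho(r)=r$ or that Assumption~\ref{ass:P} holds. Then $e_n\to0$, and for every $m_0$ the game $\Gamma_\infty$ has exactly one equilibrium $(\mu_\infty,v_\infty)$. If $(\mu_n,v_n)$ are equilibria of $\Gamma_n$ with the same $m_0$, then $(\mu_n,v_n)(\cdot,u)\to(\mu_\infty,v_\infty)(\cdot,u)$ uniformly in $t$ for almost every $u$. Moreover:
\begin{itemize}
\item[(i)] If $\rho(r)=r$, then $e_n\le C(\lambda_{\max}T)^{n+1}/(n+1)!$.
\item[(ii)] If $\rho=\rho_\gamma$ with $0<\gamma<2$, then $e_n\le\exp\big(-(\min\{1,2-\gamma\}-o(1))\,n\log n\big)$.
\item[(iii)] If $\rho=\rho_2$, then $e_n\le Ce^{-cn}$ for some $c>0$.
\end{itemize}
\end{theorem}

Like \cite[Theorem~4.2]{NS}, this theorem applies to whatever equilibria the finite truncations have. It does not assert that they exist.

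\begin{remark}
Case (i) applies on short horizons. For $T\le1$ and any $n\le\infty$, Gronwall's lemma shows that the map $\mu\mapsto v$ defined by \eqref{E2}--\eqref{E3} is $C$-Lipschitz in the supremum norm. Since $J_t$ does not increase $\ell^1$-distances, the map $v\mapsto\mu$ defined by \eqref{E1} and \eqref{E4} is $CT$-Lipschitz. For small $T$ the composition is a contraction, so from each $(s,k,m)$ there is a unique solution, and it is Lipschitz in $m$. Its initial value is a master field.\hfill$\triangle$
\end{remark}

For the rest of this section we fix $V$ and $\rho$ as in the theorem. The main idea is to compare an equilibrium with a characteristic that has the same \emph{terminal} point. An error in the values then has to be integrated twice before $\rho$ can amplify it again. We write $\Int f(\tau)\defined\int_0^\tau f(\sigma)\de\sigma$.

\begin{lemma}\label{lem:osgood}
If $y\ge0$ is bounded and measurable on $[0,T']$ and $y\le C\,\Int^2\rho(y)$, then $y=0$.
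\end{lemma}

\begin{proof}
The function $Y\defined C\,\Int^2\rho(y)$ satisfies $Y(0)=Y'(0)=0$, $Y'\ge0$ and $Y''\le C\rho(Y)$. Multiplying by $Y'$ and integrating gives $(Y')^2\le2CY\rho(Y)$. Hence $\int_0^{Y(T')}\de r/\sqrt{r\rho(r)}\le\sqrt{2C}\,T'$, and \eqref{eq:O} forces $Y(T')=0$.
\end{proof}

Let $\partial\PS$ be the set of distributions with a zero coordinate. For $t<T$ put
\[
\Sigma_t\defined(\{t\}\times\PS)\cup([t,T]\times\partial\PS).
\]

\begin{lemma}[characteristics]\label{lem:char}
We have $|V(t,k,m)-V(s,k,m)|\le C\rho(|t-s|)$. The characteristic of level $k$ starting from $(s,m)$ is unique and depends continuously on $(s,m)$. For all $t<T$, $k\in\mathbb N_0$ and $m^*\in\PS$, some characteristic of level $k$ starts in $\Sigma_t$ and satisfies $\bar\mu(T)=m^*$.
\end{lemma}

\begin{proof}
Both components of a characteristic are $C$-Lipschitz in time. Following one from $(s,m)$ to a later time $t$ gives the first claim.

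Let $y$ and $w$ be the distances between the first and between the second components of two characteristics from $(s,m)$, as functions of elapsed time. Then
\[
y\le C\,\Int(y+w),\qquad w\le C\,\Int(w+\rho(y)).
\]
Gronwall's lemma gives $y\le C\,\Int w$ and $w\le C\,\Int\rho(y)$, so $y=0$ by Lemma~\ref{lem:osgood}. As $V(\cdot,k,\cdot)$ is continuous, uniform limits of characteristics are characteristics. Continuous dependence therefore follows from uniqueness and the Arzel\`a--Ascoli theorem.

The set $\Sigma_t$ is a closed topological ball of dimension $S-1$ with boundary $\{T\}\times\partial\PS$. The map $(s,m)\mapsto\bar\mu(T)$ is continuous on $\Sigma_t$ and sends $(T,m)$ to $m$. If it omitted an interior point of $\PS$, radial projection from that point would give a retraction of the ball onto its boundary, which is impossible.
\end{proof}

For $j\in\mathbb N_0$, we call $(\mu,v)(\cdot,u)$ a \emph{$j$-path} if $(\mu,v)$ solves the equilibrium system for some $n\le\infty$ and some $m_0$, and $u$ is a good history with $n-|u|\ge j$. Its level is $k=|u|$. Define
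\[
\Delta_j(\tau)\defined\sup\big|v(t,u)-V(t,k,\mu(t,u))\big|,\qquad\tau\in[0,T],
\]
where the supremum is over all $j$-paths and all $t\ge\max\{t_u,T-\tau\}$. Then $e_n\le\Delta_n(T)$. Along a $j$-path with $j\ge1$, condition \eqref{E4} gives
\begin{equation}\label{eq:next}
\big|v(t,ut)-V(t,k+1,\mu(t,u)J_t)\big|\le\Delta_{j-1}(T-t)\quad\text{for almost every }t.
\end{equation}

\begin{lemma}[error recursion]\label{lem:rec}
Under Assumption~\ref{ass:P} there are uniformly bounded functions $D_j:[0,T]\to[0,\infty)$, nondecreasing in $\tau$ and nonincreasing in $j$, such that $D_j(0)=0$, $\Delta_j\le CD_j$ and
\begin{equation}\label{eq:rec}
D_{j+1}\le C\,\Int D_j+C\rho(\Int^2D_j)\quad\text{for all }j\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Pair a $j$-path $(\mu,v)$ with any characteristic $(\bar\mu,\bar v)$ of the same level that satisfies $\bar\mu(T)=\mu(T)$. By \eqref{E3} also $\bar v(T)=v(T)$. Wherever both are defined, put
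\[
y(\sigma)\defined|\mu-\bar\mu|(T-\sigma),\qquad w(\sigma)\defined|v-\bar v|(T-\sigma).
\]
Let $D_j(\tau)$ be the supremum of $w(\sigma)+\rho(y(\sigma))$ over all such pairs and all $\sigma\le\tau$. Boundedness, the two monotonicity properties and $D_j(0)=0$ are clear.

To show $\Delta_j\le CD_j$, fix a $j$-path and a time $t<T$ in its domain. By Lemma~\ref{lem:char} we can pair it with a characteristic that starts at some $(s,\bar m)\in\Sigma_t$. If $s>t$, then $\bar m^i=0$ for some $i$. Assumption~\ref{ass:P} gives $\partial_t\mu^i\ge q-C\mu^i$, and hence
\[
s-t\le C\mu^i(s)\le Cy(T-s).
\]
The bound $s-t\le Cy(T-s)$ is trivial if $s=t$. Since $\mu$ and $v$ are Lipschitz and $V$ has modulus $\rho$ in both variables, we obtain
\begin{align*}
|v(t)-V(t,k,\mu(t))|&\le|v(t)-v(s)|+|v(s)-\bar v(s)|+|V(s,k,\bar m)-V(t,k,\mu(t))|\\
&\le w(T-s)+C\rho(y(T-s))\le CD_j(T-t).
\end{align*}

Now consider a pair formed with a $(j+1)$-path. Subtracting the equations and using \eqref{eq:next} gives
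\[
y\le C\,\Int(y+w),\qquad w\le C\,\Int\big(w+\rho(y)+\Delta_j\big).
\]
A $(j+1)$-path is a $j$-path, so $w+\rho(y)\le D_j$. Therefore $w\le C\,\Int D_j$, and Gronwall's lemma yields $y\le C\,\Int^2D_j$. This proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Step 1: The Lipschitz case.} Let $\rho(r)=r$. Along any path, $g(t)\defined v(t)-V(t,k,\mu(t))$ is $C$-Lipschitz and $g(T)=0$. Thus $\Delta_0(\tau)\le C\tau$. For $j\ge1$, compare a $j$-path with the characteristic from $(t,\mu(t))$. On $[t,t+\varepsilon]$ we have $|v-\bar v|\le|g(t)|+C\varepsilon$, and hence $|\mu-\bar\mu|\le C\varepsilon(|g(t)|+\varepsilon)$. By \eqref{E2} and \eqref{eq:next},
\[
|g(t+\varepsilon)-g(t)|\le C\varepsilon(|g(t)|+\varepsilon)+\varepsilon\lambda_{\max}\Delta_{j-1}(T-t).
\]
So $|g'(t)|\le C|g(t)|+\lambda_{\max}\Delta_{j-1}(T-t)$ almost everywhere, and
\[
\Delta_j(\tau)\le\lambda_{\max}\int_0^\tau e^{C(\tau-\sigma)}\Delta_{j-1}(\sigma)\de\sigma.
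\]
Induction gives $\Delta_j(\tau)\le Ce^{C\tau}\lambda_{\max}^j\tau^{j+1}/(j+1)!$. This proves (i) and $\Delta_j(T)\to0$.

\emph{Step 2: General moduli.} Under Assumption~\ref{ass:P}, let $D\defined\lim_jD_j$. Passing to the limit in \eqref{eq:rec} and applying Gronwall's lemma gives $D\le C\rho(\Int^2D)$. Lemma~\ref{lem:osgood} applies to $y=\Int^2D$, so $D=0$. Again $\Delta_j(T)\to0$, and hence $e_n\to0$.

\emph{Step 3: Equilibria.} Joining characteristics by means of \eqref{E4} gives a solution of the equilibrium system of $\Gamma_\infty$. It is Borel by Lemma~\ref{lem:char}. In any solution of that system, each good history gives a $j$-path for every $j$, and hence a characteristic. Uniqueness follows from Lemma~\ref{lem:char} by induction on $|u|$.

For almost every $u$, the paths $(\mu_n,v_n)(\cdot,u)$ are uniformly Lipschitz. By \eqref{eq:next} and $\Delta_j(T)\to0$, all their limit points are characteristics. Induction on $|u|$ identifies the starting point, and with it the limit.

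\emph{Step 4: Rates.} Let $\rho=\rho_\gamma$. For small $\varepsilon>0$, concavity gives $\rho(r)\le\rho(\varepsilon)+r\log^\gamma(1/\varepsilon)$ for all $r\ge0$. Suppose that $D_{n_0}(\tau_0)\le\varepsilon$. For $\beta>0$ put $\|f\|\defined\sup_{\tau\ge\tau_0}e^{-\beta(\tau-\tau_0)}f(\tau)$. Splitting the integrals in \eqref{eq:rec} at $\tau_0$, we find for $j\ge n_0$
\[
\|D_{j+1}\|\le C_1\rho(\varepsilon)+\omega\|D_j\|,\qquad\omega\defined C_1\Big(\frac1\beta+\frac{\log^\gamma(1/\varepsilon)}{\beta^2}\Big),
\]
where $C_1$ does not depend on $\varepsilon,\beta,\tau_0,n_0$. If $\omega\le1/2$, it follows that
\begin{equation}\label{eq:iterate}
D_{n_0+n}(\tau)\le Ce^{\beta(\tau-\tau_0)}\big(\omega^n+\rho(\varepsilon)\big),\qquad\tau\ge\tau_0.
\end{equation}
For $\gamma<2$ take $n_0=\tau_0=0$, $\beta=n$ and $\varepsilon=n^{-2n}$. Then $\omega=n^{-\min\{1,2-\gamma\}+o(1)}$, and (ii) follows.

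For $\gamma=2$, suppose that $D_n(\tau_0)\le e^{-cn}$ for some $c\in(0,\log2]$ and all large $n$. This is true for $\tau_0=0$. Take $n_0=n$, $\varepsilon=e^{-cn}$ and $\beta=2\sqrt{C_1}\,cn$, so that $\omega\le1/2$ for large $n$. Then \eqref{eq:iterate} gives $D_{2n}(\tau)\le Cn^2e^{-cn/2}$ for $\tau\le\tau_0+1/(4\sqrt{C_1})$. Thus exponential decay, with a smaller $c$, extends by a step of fixed length. Finitely many steps reach $T$, which proves (iii).
\end{proof}

\section{Failure of Convergence}\label{sec:counter}

We call a game \emph{simple} if it satisfies Assumptions~\ref{ass:L} and~\ref{ass:P}, its shock intensity is a constant $\lambda$, its relocation map is constant in time, no coefficient depends on $k$, and only the terminal reward depends on $m$. The coefficients of our examples are Lipschitz in $(m,a)$ and Borel in $t$; we do not claim that they are smooth.

\begin{theorem}[non-convergence]\label{thm:counter}
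Let $\rho$ be a modulus that violates \eqref{eq:O}, let $T,\lambda>0$, and let $(c_n)_{n\in\mathbb N}$ be any sequence in $[-1,1]$. Put $c_\infty\defined0$. There is a simple game with horizon $T$, intensity $\lambda$ and states $\{o,+,-,1,\dots,6\}$ such that:
\begin{itemize}
\item[(i)] For every $n\le\infty$, the game $\Gamma_n$ has exactly one equilibrium from every initial time and distribution.
\item[(ii)] For $n<\infty$, the game $\Gamma_n$ has a master field that is Lipschitz in $m$. The game $\Gamma_\infty$ has a master field with modulus $\rho$.
\item[(iii)] There are $\eta_1,\eta_2>0$ such that the equilibria started at time $0$ from the uniform distribution satisfy
\[
(\mu_n^+-\mu_n^-)(T,\emptyset)=\eta_1c_n,\qquad(v_n^1-v_n^o)(0,\emptyset)=\eta_2c_n\qquad\text{for }1\le n\le\infty.
\]
\end{itemize}
\end{theorem}

The quantities in (iii) can therefore oscillate, converge arbitrarily slowly, or converge to a wrong limit. For $c_n=1$ we get $e_n\ge\eta_2/2$ for all $n\in\mathbb N$. The approximate equilibria of \cite[Theorem~4.2]{NS} then stay at a fixed distance from the only exact equilibrium on the event $\{Z_T=0\}$, whose probability $e^{-\lambda T}$ can be arbitrarily close to one. With $\rho=\rho_3$, this happens although the master field is H\"older continuous of every order less than one.

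\subsection{Reduction to a Scalar Equation}

After rescaling time we may assume $T=3$, with $\lambda>0$ arbitrary. In the games we use, an equilibrium is determined by a single number $b(u)$ for each history: the rescaled terminal imbalance between the states $+$ and $-$ if no further shock occurs. Each shock resets the imbalance to zero. The next proposition lets us prescribe its drift between shocks. The drift may even depend slightly on the number $j=n-|u|$ of shocks still allowed, although the coefficients of the game involve neither $n$ nor $k$. We use the convention $\infty-k=\infty$.

\begin{proposition}\label{prop:game}
There are numbers $\delta_j>0$, $j\in\mathbb N_0$, depending only on $\lambda$, with the following property. Let $\varphi_j(t,b,I,E)$, $j\in\mathbb N_0\cup\{\infty\}$, be real Borel functions on $[0,3]\times\mathbb R^3$ that vanish for $t>2$ and are bounded and Lipschitz in $(b,I,E)$, uniformly in $(t,j)$. Suppose that $\varphi_0$ and $\varphi_1$ do not depend on $(I,E)$, and that $\sup|\varphi_j-\varphi_\infty|\le2\delta_j$ for $2\le j<\infty$. Then there are $K\ge1$ and a simple game on $\{o,+,-,1,\dots,6\}$ for which the following holds, with
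\[
x(t,m)\defined Ke^{-9(3-t)}(m^+-m^-).
\]
\begin{itemize}
\item[(a)] For all $n\le\infty$ and all initial conditions, $b(u)=x(3,\mu(3,u))$ is a one-to-one correspondence, up to null sets, between the equilibria of $\Gamma_n$ and the bounded Borel solutions of
\begin{equation}\label{eq:tree}
b(u)=\xi(u)+\int_{t_u}^3\varphi_{n-|u|}\Big(t,\,b(u),\,\int_t^3b(ur)\de r,\,\int_t^3|b(ur)|\de r\Big)\de t.
\end{equation}
Here $\xi(\emptyset)=x(t_\emptyset,m_0)$, and $\xi(u)=0$ for $u\ne\emptyset$. If $n\ge1$ and $t_\emptyset=0$, then $(v^1-v^o)(0,\emptyset)=e^{-27-3\lambda}\,b(\emptyset)$.
\item[(b)] Suppose that $B_j$, $j\le\infty$, are Borel functions such that, for all $s\in[0,3]$ and $\xi\in\mathbb R$, the number $B_j(s,\xi)$ is the only solution $b$ of
\begin{equation}\label{eq:scalar}
b=\xi+\int_s^3\varphi_j\Big(t,\,b,\,\int_t^3B_{j-1}(r,0)\de r,\,\int_t^3|B_{j-1}(r,0)|\de r\Big)\de t.
\end{equation}
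Then $b(u)=B_{n-|u|}(t_u,\xi(u))$ solves \eqref{eq:tree}, and the initial values of these equilibria form a master field $V_n$ of $\Gamma_n$ with
\[
|V_n(s,k,m)-V_n(s,k,m')|\le C\big|B_{n-k}(s,x(s,m))-B_{n-k}(s,x(s,m'))\big|.
\]
\end{itemize}
When no further shock is allowed, the last two arguments of $\varphi_0$ are omitted.
\end{proposition}

The proof is in Appendix~\ref{app:game}.

\subsection{The Counterexample}

We shall choose $\varphi_\infty$ so that a nonzero imbalance can arise after a shock only if the continuations $b(ur)$ are not all zero and their primitive $I$ vanishes identically. These requirements are incompatible, which gives uniqueness in $\Gamma_\infty$. For finite $j$ we tolerate $|I|\le\delta_j$, and rapidly oscillating continuations then meet both requirements. The failure of \eqref{eq:O} is what allows their amplitude to be the same for every $j$ while the drifts remain Lipschitz.

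We start with two constructions. Given any modulus $\rho$, we may replace it by $\min\{\rho(r)/\rho(1),\sqrt r\}$. This modulus is smaller up to a constant factor, and it violates \eqref{eq:O} if $\rho$ does. We call it \emph{normalized}. It is a homeomorphism of $[0,1]$ whose inverse is convex and satisfies $r^2\le\rho^{-1}(r)\le r$, so the inverse is $2$-Lipschitz. Define
\begin{equation}\label{eq:R}
R(b)\defined\int_1^2\rho^{-1}(b/p)\de p,\qquad b\in[0,1],
\end{equation}
and extend $R$ to an odd continuous function on $\mathbb R$ with slope one outside $[-1,1]$. Put
\[
G_s(b)\defined\begin{cases}R(b),&0\le s\le1,\\(s-1)b+(2-s)R(b),&1\le s\le2,\\ b,&2\le s\le3.\end{cases}
\]

\begin{lemma}\label{lem:R}
The function $b-R(b)$ is bounded and Lipschitz. Each $G_s$ is an odd increasing bijection of $\mathbb R$, and $|G_s^{-1}(\xi)-G_s^{-1}(\xi')|\le C\rho(|\xi-\xi'|)$ on bounded sets, uniformly in $s$.
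\end{lemma}

\begin{proof}
On $[0,1]$ the function $R$ is convex, strictly increasing and $2$-Lipschitz, and $\rho^{-1}(b/2)\le R(b)\le\rho^{-1}(b)$. For $0\le b'\le b\le1$, convexity gives $R(b)-R(b')\ge R(b-b')$, and hence $b-b'\le2\rho(R(b)-R(b'))$. Splitting a general interval at $-1$, $0$ and $1$ proves the estimate for $R^{-1}$. Since $R$ is $2$-Lipschitz, the increments of $G_s$ are at least half those of $R$. The remaining claims are immediate.
\end{proof}

Let $\chi(r)\defined\operatorname{sgn}(r)\min\{(|r|-1)_+,1\}$.

\begin{lemma}\label{lem:flat}
Let $\rho$ be normalized and violate \eqref{eq:O}. There is $y\in C^2[0,1]$ with $y''=\rho(y)$, $y(0)=y'(0)=0$ and $y>0$ on $(0,1]$. The function $A\defined y''$ is Lipschitz, and $y'\le A\le1/2$. For each $\tau\in[0,1]$, the function
\[
F_\tau(b)\defined R(b)-\int_0^\tau y'(\sigma)\,\chi\big(b/A(\sigma)\big)\de\sigma
\]
is continuous, odd and nondecreasing, vanishes on $[-A(\tau),A(\tau)]$, and has slope one outside $[-1,1]$.
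\end{lemma}

\begin{proof}
Define $y$ by $\tau=\int_0^{y(\tau)}(2\int_0^r\rho)^{-1/2}\de r$. The integral converges at $0$ because $2\int_0^r\rho\ge r\rho(r)$ and \eqref{eq:O} fails, and it diverges at infinity because $\rho(r)\le\sqrt r$. Differentiation gives $(y')^2=2\int_0^y\rho$ and $y''=\rho(y)$. As $A$ is nondecreasing, $y'\le A$ and $y(1)\le A(1)/2\le\sqrt{y(1)}/2$. Hence $y\le1/4$ and $A\le1/2$. The continuous function $A$ is locally Lipschitz on $(0,1]$, and concavity of $\rho$ gives
\[
A'\le\frac{\rho(y)}{y}\sqrt{2y\rho(y)}\le\sqrt2\,y^{1/4}\le1.
\]

For $b\in[0,1]$, the substitution $r=y(\sigma)$ gives
\[
\int_0^\tau y'\chi(b/A)\de\sigma=\int_0^{y(\tau)}\!\!\int_1^2\mathbb I_{\{b>p\rho(r)\}}\de p\de r=\int_1^2\min\{\rho^{-1}(b/p),y(\tau)\}\de p.
\]
Thus $F_\tau(b)=\int_1^2(\rho^{-1}(b/p)-y(\tau))_+\de p$, which is nondecreasing and vanishes for $b\le A(\tau)$. For $b\ge1$ we have $\chi(b/A)=1$, so $F_\tau(b)=R(b)-y(\tau)$.
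\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{Step 1: The drifts.} Let $\rho$ be normalized, let $T=3$, and put $c_0\defined0$. For each finite $j$ choose $\nu_j\ge1/\delta_{j+1}$ with $\cos(\nu_jy'(1))=c_j$, and define the Lipschitz function
\[
\theta_j(\tau)\defined A(\tau)\cos(\nu_jy'(\tau)),\qquad\tau\in[0,1].
\]
Note that $\theta_j(0)=0$. Since $A=y''$ and $\int_0^L|\cos r|\de r\ge\int_0^L\cos^2r\de r\ge L/4$ for all $L\ge0$,
\begin{equation}\label{eq:osc}
\Big|\int_0^\tau\theta_j\Big|=\frac{|\sin(\nu_jy'(\tau))|}{\nu_j}\le\delta_{j+1},\qquad\int_0^\tau|\theta_j|\ge\frac{y'(\tau)}4.
\end{equation}
Fix a bounded Borel version of $\theta_j'$, and choose $\kappa_j>0$ with $\kappa_j(1+\sup|\theta_j'|)\le\min\{\delta_j,1\}$.

Write $[b]$ for the projection of $b$ onto $[-1,1]$. For $t\in[0,1)$, with $y'$, $A$ and $\theta_j'$ evaluated at $1-t$, define
\begin{align*}
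\varphi_\infty&\defined\min\{y',4E_+\}\,\chi(b/A)-[b]\min\{|I|,1\},\\
\varphi_j&\defined\min\{y',4E_+\}\,\chi(b/A)-[b]\min\{(|I|-\delta_j)_+,1\}+\kappa_j\theta_j',&&2\le j<\infty,\\
\varphi_j&\defined y'\chi(b/A)+\kappa_j\theta_j',&&j=0,1.
\end{align*}
For $t\in[1,2]$ define $\varphi_j\defined b-R(b)-\kappa_j[b]$, where $\kappa_\infty\defined0$. For $t>2$ put $\varphi_j\defined0$. These functions are uniformly bounded, and they are uniformly Lipschitz because $y'/A\le1$. Also $|\varphi_j-\varphi_\infty|\le2\delta_j$ for $2\le j<\infty$. We take the game given by Proposition~\ref{prop:game}.

\emph{Step 2: The game $\Gamma_\infty$.} Let $b$ solve \eqref{eq:tree} with $n=\infty$, and let $u\ne\emptyset$ be a good history. If $t_u\ge1$, the equation reads $G_{t_u}(b(u))=0$, so $b(u)=0$. If $t_u=1-\tau<1$, it reads
\begin{equation}\label{eq:limit}
R(b(u))-\int_0^\tau\min\{y',4E\}\,\chi(b(u)/A)\de\sigma+[b(u)]\int_0^\tau\min\{|I|,1\}\de\sigma=0.
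\end{equation}
Here, by the case just treated,
\[
I(\sigma)=\int_{1-\sigma}^1b(ur)\de r,\qquad E(\sigma)=\int_{1-\sigma}^1|b(ur)|\de r.
\]
Suppose that $b(u)>0$. The first two terms of \eqref{eq:limit} together are at least $F_\tau(b(u))\ge0$. Hence the third term vanishes, and $I=0$ on $[0,\tau]$. Differentiating, we find $b(ur)=0$ for almost every $r\in[t_u,1]$, so $E=0$ as well. Now \eqref{eq:limit} says $R(b(u))=0$, a contradiction. The case $b(u)<0$ is symmetric.

Thus $b(u)=0$ for almost every $u\ne\emptyset$, and the equation at $\emptyset$ becomes $G_{t_\emptyset}(b(\emptyset))=\xi(\emptyset)$. So \eqref{eq:tree} has exactly one solution, and $B_\infty(s,\xi)\defined G_s^{-1}(\xi)$ is as required in Proposition~\ref{prop:game}(b).

\emph{Step 3: The truncations.} We show by induction on $j<\infty$ that \eqref{eq:scalar} has a unique solution $B_j(s,\xi)$, which is continuous, is $\kappa_j^{-1}$-Lipschitz in $\xi$, and satisfies
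\begin{equation}\label{eq:profile}
B_j(s,0)=\theta_j(1-s)\quad\text{for }s\le1,\qquad B_j(s,0)=0\quad\text{for }s\ge1.
\end{equation}
For $s\ge1$ the equation is $G_s(b)+(2-s)_+\kappa_j[b]=\xi$. Its left-hand side is odd and has slope at least $\kappa_j$, so the claims hold.

Let $s=1-\tau<1$. If $j\ge2$, the induction hypothesis and \eqref{eq:osc} show that $|I|\le\delta_j$ and $4E\ge y'$ on $[s,1)$. So for every finite $j$, the drift on $[s,1)$ equals $y'\chi(b/A)+\kappa_j\theta_j'$, and \eqref{eq:scalar} becomes
\[
F_\tau(b)+\kappa_j[b]=\xi+\kappa_j\theta_j(\tau).
\]
By Lemma~\ref{lem:flat}, the left-hand side has slope at least $\kappa_j$. For $\xi=0$ the solution is $b=\theta_j(\tau)$, because $|\theta_j(\tau)|\le A(\tau)$ and $F_\tau$ vanishes on $[-A(\tau),A(\tau)]$. The equation depends continuously on $s$, so $B_j$ is continuous. This completes the induction.

Backward induction on $|u|$ now shows that, for finite $n$, the only solution of \eqref{eq:tree} is $b(u)=B_{n-|u|}(t_u,\xi(u))$.

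\emph{Step 4: Conclusion.} Steps 2 and 3 and Proposition~\ref{prop:game}(a) prove (i). Part (b) of the proposition, together with Lemma~\ref{lem:R} and Step 3, proves (ii). For the uniform initial distribution we have $\xi(\emptyset)=0$. Hence $b(\emptyset)=\theta_n(1)=A(1)c_n$ for finite $n$, and $b(\emptyset)=0$ for $n=\infty$. This is (iii), with $\eta_1=A(1)/K$ and $\eta_2=e^{-27-3\lambda}A(1)$.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

\begin{theorem}[lower bounds]\label{thm:lower}
Let $T,\lambda>0$. In each of the following cases there is a simple game with horizon $T$, intensity $\lambda$ and at most nine states, in which every $\Gamma_n$ has a unique equilibrium, $\Gamma_\infty$ has a master field with modulus $\rho$, and the stated bound holds for all large $n$.
\begin{itemize}
\item[(i)] For $\rho(r)=r$: $e_n\ge c\,(\lambda T)^{n+1}/(n+1)!$ for some $c>0$.
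\item[(ii)] For $\rho=\rho_\gamma$ with $0<\gamma<2$: $e_n\ge\exp\big(-(\min\{1,2-\gamma\}+o(1))\,n\log n\big)$.
\item[(iii)] For $\rho=\rho_2$: $e_n\ge e^{-Cn}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take two states, a single action, $Q^{12}=Q^{21}=1$, $\psi=0$ and $\Psi=(1,-1)$, and let each shock swap the states. The initial value of state $1$ in $\Gamma_n$ is $e^{-2T}\mathbb E[(-1)^{N\wedge n}]$, where $N$ is Poisson with mean $\lambda T$. The claim follows from
\begin{equation}\label{eq:parity}
\mathbb E[(-1)^{N\wedge n}]-\mathbb E[(-1)^N]=2(-1)^n\,\mathbb P\big(N\in\{n+1,n+3,\dots\}\big).
\end{equation}
By Stirling's formula, the same game proves (ii) for $\gamma\le1$.

Now let $1<\gamma\le2$ and $T=3$. Normalize $\rho_\gamma$, which changes it near $0$ only by a constant factor, and define $R$ by \eqref{eq:R}. We apply Proposition~\ref{prop:game} with $\varphi_j\defined b-R(b)$ on $[1,2]$ for all $j$, and on $[0,1)$ with
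\[
\varphi_0=\varphi_1\defined R(1),\qquad\varphi_j\defined R(1)\,[I]\quad\text{for }2\le j\le\infty.
\]
For finite $j$, equation \eqref{eq:scalar} determines $B_j$ recursively, and $\Gamma_j$ has a unique equilibrium by backward induction. For $j=\infty$ we can again take $B_\infty(s,\cdot)=G_s^{-1}$. So $\Gamma_\infty$ has a master field with modulus $\rho_\gamma$, and its equilibrium is unique by Theorem~\ref{thm:conv}.

The functions $b_j(\tau)\defined B_j(1-\tau,0)$ are nondecreasing, take values in $[0,1]$, and satisfy $R(b_1(\tau))=R(1)\tau$ and $R(b_j)=R(1)\,\Int^2b_{j-1}$ for $j\ge2$. Fix a large $n$ and put $\tau_j\defined\frac12+\frac j{2n}$. Since $R\le\rho^{-1}$ on $[0,1]$,
\[
b_j(\tau_j)\ge\rho\Big(\frac{R(1)}{8n^2}\,b_{j-1}(\tau_{j-1})\Big),\qquad2\le j\le n.
\]
There is $c\in(0,1]$, independent of $n$, such that $\rho(R(1)r/(8n^2))\ge cn^{\gamma-2}r$ for $0\le r\le e^{-n}$. Also $b_1(\tau_1)\ge b_1(1/2)\ge e^{-n}$. Induction on $j$ gives
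\[
b_n(1)\ge e^{-n}\big(cn^{\gamma-2}\big)^{n-1}.
\]
For the uniform initial distribution, Proposition~\ref{prop:game}(a) yields $2e_n\ge e^{-27-3\lambda}\,b_n(1)$. This proves (ii) and (iii).
\end{proof}

\appendix

\section{Equilibria and the Forward-Backward System}\label{app:system}

That solutions of the system yield equilibria is shown in \cite[Section~3]{NS} for finite $n$. We also need the converse, so that our uniqueness statements cover all equilibria.

\begin{proof}[Proof of Lemma~\ref{lem:system}]
A c\`adl\`ag process $M$ adapted to $Z$ has the form $M_t=\mu(t,U_t)$ with $\mu$ Borel. The function $H$ is a maximum of affine functions of $v$ with bounded slopes, so it is globally Lipschitz in $v$. Given $\mu$, the integral form of \eqref{E2}--\eqref{E3} is therefore a contraction for the norm $\sup_{t,u}e^{-\beta(T-t)}|v(t,u)|$ with $\beta$ large. It has a unique bounded Borel solution $v$. The same estimate with essential suprema shows that changing $\mu$ on a null set of histories changes $v$ only on a null set.

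Apply It\^o's formula to $v^{X_t}(t,U_t)$, as in the proof of \cite[Theorem~3.6]{NS}. The intensities and $v$ are bounded, so the compensated jump terms are martingales, also for $n=\infty$. The reward of any strategy $\alpha$ thus equals
\[
m_0v(0,\emptyset)-\mathbb E^\alpha\int_0^T\big(H-\psi(\alpha_t)-Q(\alpha_t)v\big)^{X_t}\de t,
\]
where the functions are evaluated at $(t,Z_t,M_t)$ and $v=v(t,U_t)$. The integrand is nonnegative, and by Assumption~\ref{ass:L} it vanishes only at the action $h^{X_t}$. Hence $\alpha$ is optimal if and only if it agrees $\de t\otimes\mathbb P^\alpha$-almost everywhere with the feedback strategy in the lemma. In that case $(X,Z)$ has the same intensities, and so the same law, as under this feedback strategy.

By \cite[Lemma~3.7 and Theorem~3.8]{NS}, the conditional law of $X_t$ given the shocks is then $\tilde\mu(t,U_t)$, where $\tilde\mu$ solves the linear equation $\partial_t\tilde\mu=\tilde\mu\,\hat Q(t,k,\mu,v)$ subject to \eqref{E4}. For $n=\infty$, apply these results on the events $\{Z_t<l\}$, $l\in\mathbb N$. The equilibrium condition says that $\tilde\mu(\cdot,U_\cdot)$ and $M$ are indistinguishable. Since the shock intensities are positive, the law of $U_T$ is equivalent to Lebesgue measure on histories. The condition is therefore that $\tilde\mu(\cdot,u)=\mu(\cdot,u)$ for almost every $u$, which is equivalent to \eqref{E1} and \eqref{E4}.
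\end{proof}

\section{Construction of the Nine-State Games}\label{app:game}

The values of the states $1,\dots,4$ will encode the arguments $b$, $I$ and $E$ of the drift. The states $5$ and $6$ record the parity of the number of future shocks, so their values reveal how many shocks are still allowed. The cost is chosen so that the optimal action produces the desired drift as a side effect.

\begin{proof}[Proof of Proposition~\ref{prop:game}]
\emph{Step 1: Merging the drifts.} Let $N_t$ be Poisson with mean $\lambda(3-t)$, and put $p_j(t)\defined\mathbb E[(-1)^{N_t\wedge j}]$ for $j\le\infty$. For finite $j$ define
\[
\delta_j\defined\inf\big\{|p_j(t)-p_l(t)|:\ t\in[0,2],\ l\in\mathbb N_0\cup\{\infty\},\ l\ne j\big\}.
\]
By \eqref{eq:parity}, the distance $|p_j(t)-p_l(t)|$ is at least $2\mathbb P(N_t=j-1)$ if $l<j$ has the same parity as $j$, and at least $2\mathbb P(N_t=j+1)$ otherwise. Hence $\delta_j>0$.

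Let $\ell(t)\defined e^{-\lambda(3-t)}$. For $z\in\mathbb R^6$ put $\Phi_0(t,z)\defined\varphi_0(t,z^1)$ and
\begin{align*}
\Phi_j(t,z)&\defined\varphi_j\Big(t,\frac{z^1}{\ell(t)},\frac{z^2}{\lambda\ell(t)},\frac{z^4}{\lambda\ell(t)}\Big),\qquad1\le j\le\infty,\\
\Phi(t,z)&\defined\Phi_\infty(t,z)+\sum_{j\in\mathbb N_0}\Big(1-\frac{2|z^5-p_j(t)|}{\delta_j}\Big)_+(\Phi_j-\Phi_\infty)(t,z).
\end{align*}
At each point at most one summand is nonzero. The summands are uniformly Lipschitz in $z$, because $|\Phi_j-\Phi_\infty|\le C\delta_j$ for all $j$. Thus $\Phi$ is Lipschitz in $z$, uniformly in $t$, with some constant $\Lambda$ for the Euclidean norm $|\cdot|_2$. Moreover, $|\Phi|\le\bar\varphi\defined1+\sup_j\sup|\varphi_j|$, and for all $j\le\infty$
\begin{equation}\label{eq:read}
\Phi(t,z)=\Phi_j(t,z)\quad\text{whenever }z^5=p_j(t).
\end{equation}

\emph{Step 2: The coefficients.} Let $K\defined e^{27}\bar\varphi$ and $\eta\defined1/(12K)$. Actions are pairs $a=(a',a'')\in\mathbb A\defined[-K,K]^6\times[-\bar\varphi,\bar\varphi]$. For $i\ne l$ put $Q^{il}(t,a)\defined\pi^l(t,a)$, where
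\[
\pi^l\defined1+\eta a'_l\quad(1\le l\le6),\qquad\pi^o\defined1-\eta\sum_{l=1}^6a'_l,\qquad\pi^\pm\defined1\pm\frac{e^{9(3-t)}}{2K}\,a''.
\]
These nine numbers are at least $1/2$ and sum to $9$. So Assumption~\ref{ass:P} holds, and
\begin{equation}\label{eq:Q}
mQ=\pi-9m,\qquad(Qv)^i=\pi v-9v^i.
\end{equation}
The relocation map $J$ is given by
\[
2\mapsto1\mapsto o,\qquad4\mapsto3\mapsto o,\qquad+,-,o\mapsto o,\qquad5\leftrightarrow6.
\]
The terminal rewards are $\Psi^1\defined x(3,m)$, $\Psi^3\defined|x(3,m)|$, $\Psi^5\defined1$, $\Psi^6\defined-1$, and zero in the other states. The running reward in every state is $-\eta e^{-9(3-t)}L(t,a)$, where
\[
L(t,a)\defined\max_{\zeta\in[-K,K]^6}\Big\{\zeta\cdot a'-\tfrac12|\zeta|_2^2+\frac{|a-(\zeta,\Phi(t,\zeta))|_2^2}{2(1+\Lambda^2)}\Big\}.
\]
The function $L$ is bounded and Borel, and it is Lipschitz and strongly convex in $a$, uniformly in $t$. Since $\pi$ is affine in $a$, the maximizer $h$ is unique, Borel and Lipschitz in $v$. By \eqref{eq:Q} it is the same in all states. Hence Assumption~\ref{ass:L} holds, and the game is simple.

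\emph{Step 3: The optimal action.} For $v\in\mathbb R^9$ put $z^i\defined e^{9(3-t)}(v^i-v^o)$, and write $z=(z^1,\dots,z^6)$. Suppose that $v^+=v^-$ and $z\in[-K,K]^6$. By \eqref{eq:Q}, the action $h$ then maximizes $z\cdot a'-L(t,a)$. Taking $\zeta=z$ in the definition of $L$ shows that this quantity is at most $\frac12|z|_2^2$. At $a=(z,\Phi(t,z))$, every term in the maximum defining $L$ is at most
\[
\zeta\cdot z-\tfrac12|\zeta|_2^2+\tfrac12|z-\zeta|_2^2=\tfrac12|z|_2^2,
\]
so the bound is attained there. Therefore
\begin{equation}\label{eq:h}
h=(z,\Phi(t,z)).
\end{equation}

\emph{Step 4: Proof of (a).} Let $\mu$ be Borel and $\PS$-valued, put $b(u)\defined x(3,\mu(3,u))$, and let $v$ solve \eqref{E2}--\eqref{E3}. By \eqref{eq:Q}, we have $H^i-H^o=-9(v^i-v^o)$. As $J(o)=o$, it follows that, with $j=n-|u|$,
\[
-\partial_tz^i(t,u)=\mathbb I_{\{j\ge1\}}\lambda\big(z^{J(i)}(t,ut)-z^i(t,u)\big),\qquad z^i(3,u)=\Psi^i(\mu(3,u)).
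\]
So $z^i(t,u)$ is the expected terminal reward of a fictitious agent who starts in $i$ and is moved only by the shocks. In particular $|z^i|\le K$ and $z^+=z^-=0$. From state $1$ this agent is paid only if no further shock occurs, and from states $2$ and $4$ only if exactly one occurs. Thus $z^1=b(u)$ for $j=0$, and $z^1=\ell(t)b(u)$ for $j\ge1$. For $j\ge2$,
\[
z^2=\lambda\ell(t)\int_t^3b(ur)\de r,\qquad z^4=\lambda\ell(t)\int_t^3|b(ur)|\de r.
\]
Finally, $z^5=p_j(t)$ for all $j$. By \eqref{eq:read} and \eqref{eq:h}, the component $a''$ of the optimal action is exactly the integrand in \eqref{eq:tree}.

If $\mu$ satisfies \eqref{E1}, then \eqref{eq:Q} gives $\frac{\mathrm d}{\mathrm dt}x(t,\mu(t,u))=a''$. A shock empties the states $+$ and $-$, so \eqref{E4} gives $x(t_u,\mu(t_u,u))=\xi(u)$. Hence every equilibrium yields a solution $b$ of \eqref{eq:tree}. This solution determines $v$, and therefore $\mu$, because only $\Psi$ depends on $m$.

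Conversely, let $b$ solve \eqref{eq:tree}. Then $|b|\le K$: we have $b(u)=\xi(u)$ if $t_u\ge2$, and $|b(u)|\le Ke^{-9}+2\bar\varphi$ otherwise. Solve \eqref{E2}--\eqref{E3} with $b(u)$ in place of $x(3,\mu(3,u))$, and then define $\mu$ by \eqref{E1} and \eqref{E4}. The computation above and \eqref{eq:tree} show that $x(3,\mu(3,u))=b(u)$, so $(\mu,v)$ solves the equilibrium system. Lemma~\ref{lem:system} now gives the correspondence in (a), and the formula for $z^1$ gives the formula for $v^1-v^o$.

\emph{Step 5: Proof of (b).} Fix $(s,k,m)$ and put $j\defined n-k$. By \eqref{eq:scalar}, the function $b(u)=B_{j-|u|}(t_u,\xi(u))$ solves \eqref{eq:tree}, at every history, for the game $\Gamma_j$ started from $(s,m)$. Let $(\mu,v)$ be the associated solution, and define $V_n(s,k,m)\defined v(s,\emptyset)$. This function is bounded and Borel and equals $\Psi$ at time $3$.

For $t\ge s$, the number $b(\emptyset)$ solves \eqref{eq:scalar} with initial data $(t,x(t,\mu(t,\emptyset)))$. By uniqueness it equals $B_j(t,x(t,\mu(t,\emptyset)))$. Since $v$ is determined by $b$, we get $v(t,\emptyset)=V_n(t,k,\mu(t,\emptyset))$. In the same way, for $j\ge1$ the value just after a first shock at time $t$ equals $V_n(t,k+1,\mu(t,\emptyset)J)$. Hence $V_n$ is a master field.

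For $u\ne\emptyset$, neither $b(u)$ nor $v(\cdot,u)$ depends on $m$. So $m$ enters the equation for $v(\cdot,\emptyset)$ only through its terminal value, which is $1$-Lipschitz in $b(\emptyset)=B_j(s,x(s,m))$. Gronwall's lemma gives the stated estimate.
\end{proof}

\end{document}
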